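# Tight Computational Sample Complexity of Learning One-hidden-layer Convolutional Neural Networks with Overlapping Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer convolutional neural network (CNN) with $k$ hidden nodes and a filter of size $r$ has $k+r$ parameters. For disjoint patches and Gaussian inputs, Cao and Gu (2019) gave an efficient algorithm whose sample size is proportional to this count. We determine what happens when the patches overlap. Let the filter be $m\ge2$ strides wide, with $m$ fixed. The statistical sample complexity is still $\tilde\Theta((k+r)/\epsilon^2)$. For ReLU networks, we give a polynomial-time algorithm that learns every teacher, with both layers unknown, from
$$\tilde O\Big(\big(k+r+\sqrt k\,r^{\,1-\frac1{8(m-1)}}\big)\big/\epsilon^2\Big)$$
samples, and we prove a matching low-degree lower bound. In the low-degree model, overlap therefore creates a statistical–computational gap, with an exponent set by the ratio of filter size to stride. The results extend to images and to every non-affine monotone Lipschitz activation, where the exponent also depends on the first nonlinear Hermite coefficient.

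## 1 Introduction

Weight sharing lets a CNN describe a function of many inputs with few parameters. A basic question is whether an efficient algorithm can turn this saving in parameters into the same saving in data.

Du et al. (2018b) proved that a linear one-hidden-layer CNN with bounded overlap has minimax sample complexity $\tilde\Theta((k+r)/\epsilon^2)$. They did not address computation. Cao and Gu (2019) reached this rate efficiently for nonlinear monotone activations and disjoint patches. They expected their theory to carry over to overlapping filters, the usual case in practice, and left this open.

We show that the statistical rate carries over, while the rate of efficient learning, as measured by low-degree lower bounds, does not. Let $q\ge2$ be the degree of the first nonzero nonlinear Hermite coefficient of the activation. Then $q=2$ for ReLU and Softplus, and $q=3$ for sigmoid and tanh. Provided $k$ is not very small compared with $r$, the additional cost is
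$$N_*=\sqrt k\;r^{\frac q2-\frac{q-1}{8(m-1)}}.$$

Our contributions are the following.

- We give a proper polynomial-time learner that uses $\tilde O((k+r+N_*)/\epsilon^2)$ samples. It needs no initialization and no genericity or conditioning assumption on the teacher.
- We prove a matching low-degree lower bound. The hard teachers are simple: the filter is an edge detector, and the second layer varies slowly with position.
- We show that $\tilde\Theta((k+r)/\epsilon^2)$ is the information-theoretic rate for the nonlinear model itself. Our algorithm attains this rate once the sample size passes a threshold of order $N_*/\|v^*\|^2$, where $v^*$ is the teacher's second layer.

For example, take $k=r$, constant accuracy and the ReLU activation. About $r$ samples always suffice statistically. The computational threshold is $r$ without overlap, $r^{11/8}$ for $m=2$, and $r^{23/16}$ for $m=3$. For sigmoid networks the last two become $r^{7/4}$ and $r^{15/8}$.

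The exponent comes from a cancellation. The frequency response of the filter can have a zero of order $m-1$. If the second layer varies on a length scale $\ell$, it has $k/\ell$ degrees of freedom, and the linear part of the network can have energy as small as $\ell^{-2(m-1)}$. A spectral method then needs $\ell^{2(m-1)}\sqrt{kr/\ell}$ samples. The degree-$q$ part never cancels, but it is a tensor, and unfolding it costs $r^{q/2}\sqrt{k/\ell}$ samples. The two costs cross at $N_*$. We prove that no teacher is harder than this, and that no low-degree test does better, whatever transformation it applies to the labels.

**Table 1.** Comparison with related work, up to logarithmic factors. The first three rows also allow some non-Gaussian inputs.

| | Samples | Activation | Overlap | Second layer | Efficient |
|---|---|---|---|---|---|
| Du et al. (2018b) | $(k+r)/\epsilon^2$ | linear | fixed $m$ | unknown | not studied |
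| Goel et al. (2018) | polynomial | (leaky) ReLU | yes | known | yes |
| Du and Goel (2018) | polynomial | (leaky) ReLU | less than half | unknown | yes |
| Cao and Gu (2019) | $(k+r)/\epsilon^2$ | monotone | none | unknown | yes |
| **This paper** | $(k+r+N_*)/\epsilon^2$, low-degree tight | monotone | fixed $m$ | unknown | yes |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the Gaussian $L^2$ norm of a function. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_n$ is the empirical $L^2$ norm on $n$ samples. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Positive constants $c,C$ depend only on the activation, on $m$ and on the spatial dimension $p$. The symbol $\Lambda$ denotes a factor $C(\log n)^C$. All three may change from line to line.

## 2 Related Work

Gaussian CNNs with disjoint patches were studied by Brutzkus and Globerson (2017), Zhong et al. (2017), Du et al. (2018a), Oymak and Soltanolkotabi (2018), and Cao and Gu (2019). Yang et al. (2026) estimate filters from a first-order Stein moment, assuming that its nonzero singular values are bounded below. Overlap can make this moment nearly vanish.

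The closest algorithms for overlapping patches are those of Goel et al. (2018) and Du and Goel (2018). The latter learns both layers when the stride exceeds half the filter size, using the pixels that belong to a single patch. Its analysis meets a Toeplitz matrix whose least eigenvalue can be of order $k^{-2}$, which reflects the cancellation described above. Neither work identifies an optimal sample exponent.

Hermite degrees also govern the learning of single-index models (Ben Arous et al., 2021; Damian et al., 2024). In those models a monotone link has information exponent one and produces no polynomial gap. Here the gap comes from the architecture. The hard instances resemble the spiked matrix–tensor model of Sarao Mannelli et al. (2020).

Several of our tools are borrowed. Tensor unfolding goes back to Richard and Montanari (2014), and unbalanced unfoldings were analyzed by Ben Arous et al. (2023). Estimating the Gram matrix of an unfolding from independent samples appears in Xia and Yuan (2019). We use the low-degree method (Hopkins, 2018; Kunisky et al., 2019) in the samplewise form of Brennan et al. (2021). The new ingredients are the choice of a frequency scale in Lemma 5.4 and the cancellation under label transformations in Lemma 5.8.

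## 3 The One-hidden-layer Convolutional Neural Network with Overlaps

Fix integers $p\ge1$ and $m\ge2$. Let
$$J=\{0,\dots,K-1\}^p,\qquad A=\{0,\dots,m-1\}^p,\qquad k=K^p,\qquad R=m^p,\qquad r=Rs.$$
The input $x=(x_t)_{t\in J+A}$ consists of independent sites $x_t\sim N(0,I_s)$. A filter $w=(w_a)_{a\in A}\in\mathbb R^r$ consists of taps $w_a\in\mathbb R^s$. The network is
$$f_{w,v}(x)=\sum_{j\in J}v_j\,\sigma\Big(\sum_{a\in A}\langle w_a,x_{j+a}\rangle\Big).$$
For $p=1$, this is a filter of size $r=ms$ applied with stride $s$. For $p=2$, it includes an $m\times m$ kernel applied with stride one to an image with $s$ channels.

A *teacher* is any $f^*=f_{w^*,v^*}$ with $\|w^*\|=1$ and $\beta:=\|v^*\|\le1$. We observe $n$ independent examples $(x,y)$, where $y=f^*(x)+\zeta$ and $\zeta\sim N(0,1)$ is independent of $x$. Opposite shifts of $w$ and $v$ can give the same function. We therefore measure the error by $\|\hat f-f^*\|$, as do Du et al. (2018b) and Du and Goel (2018).

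Let $\sigma_i=\mathbb E[\sigma(Z)\mathrm{He}_i(Z)]$, where $Z\sim N(0,1)$ and $\mathrm{He}_i$ is the monic Hermite polynomial of degree $i$.

**Assumption 3.1.** The activation $\sigma$ is $1$-Lipschitz and not affine, and $\sigma_1\neq0$.

Define $q=\min\{i\ge2:\sigma_i\ne0\}$.

**Remark 3.2.** Since $\sigma_1=\mathbb E\sigma'(Z)$, every non-affine monotone $1$-Lipschitz function qualifies. Convex activations have $\sigma_2=\mathbb E[\sigma'(Z)Z]>0$. For sigmoid and tanh, $\sigma'$ is even and decreasing in $|z|$, so $\sigma_2=0$ and $\sigma_3<0$.

**Lemma 3.3.** For unit filters $w,w'$ and every $v$:

(a) $f_{w,v}$ is $\sqrt R\|v\|$-Lipschitz, so $f_{w,v}-\mathbb Ef_{w,v}$ has sub-Gaussian norm at most $C\|v\|$;

(b) $\|f_{w,v}-f_{w',v}\|\le C\|v\|\|w-w'\|$;

(c) $\mathrm{Var}(f_{w,v})\ge c\|v\|^2$.

## 4 Multiscale Spectral Learning

Define
$$\ell_*=r^{\frac{q-1}{4(m-1)}},\qquad \ell=\min\{K,\ell_*\},\qquad N_*=r^{q/2}\sqrt{k/\ell}.$$
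When $K\ge\ell_*$, this is the value of $N_*$ given in the introduction.

### 4.1 Algorithm Description

**Padding.** Let $K_0=K+2m$ and $T=\mathbb Z_{K_0}^p$. By appending independent Gaussian sites, we regard $x$ as a $|T|\times s$ matrix. Extend $v^*$ by zero to $T$, and set $w^*_a=0$ for $a\notin A$. Write $(S_av)_t=v_{t-a}$. For $g\in\mathbb R^A$, let $g*v=\sum_ag_aS_av$, so that $\|g*v\|\le\sqrt R\|g\|\|v\|$.

**Frequency sets.** For $\theta\in(2\pi/K_0)T$, let
$$\hat g(\theta)=\sum_ag_ae^{-\mathrm i\langle a,\theta\rangle},\qquad \Omega(g,\lambda)=\{\theta:|\hat g(\theta)|\le\lambda\}.$$
For a symmetric frequency set $\Omega$, let $V_\Omega\subseteq\mathbb R^T$ be the space of signals with spectrum in $\Omega$. It has dimension $|\Omega|$, and we write $\Pi_\Omega$ for its projection. Let $\mathrm{Inv}_{g,\lambda}$ be the real operator whose Fourier multiplier is $1/\hat g$ outside $\Omega(g,\lambda)$ and zero inside. Its norm is at most $1/\lambda$.

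Put $\lambda_i=2^i\ell^{-(m-1)}$. Let $I$ be the least index with $\lambda_I\ge\sqrt R$, and let $\tau=(I+1)^{-1/2}$. Let $\mathcal G$ be a net of the unit sphere of $\mathbb R^A$ with radius $\lambda_0\tau/(4\sqrt R)$. Since $R$ is fixed, $\mathcal G$ has polynomial size.

**Features.** Let $X_\Omega=\Pi_\Omega x$, written as an $|\Omega|\times s$ matrix in an orthonormal basis of $V_\Omega$.

Let $\mathcal H(x)$ be the symmetric order-$q$ tensor with $\langle\mathcal H(x),u^{\otimes q}\rangle=\mathrm{He}_q(\langle u,x\rangle)$ for all unit $u$. For $t\in T$ and $d\in A-A$, let $H_{t,d}$ be its block at the sites $(t+d,t,\dots,t)$, written as an $s\times s^{q-1}$ matrix.

Given a subspace $V\subseteq\mathbb R^T$, take an orthonormal basis $(\pi^i)$ of $V^+=\sum_{a\in A}S_aV$. Let $Y_V$ be the matrix with $s$ rows obtained by placing side by side the blocks $\sum_t\pi^i_tH_{t,d}$, for all $i$ and $d$.

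**Batches.** A centered example is $(x,\tilde y)$ with $\tilde y=y-y'$, where $y'$ is the label of a separate example. We form six batches of $\lfloor n/13\rfloor$ centered examples and one batch of $\lfloor n/13\rfloor$ ordinary examples.

For a matrix feature $X$, let $\hat M_1,\hat M_2$ be the averages of $\tilde yX$ over two batches. Define $\mathrm{Sub}(X)$ as the span of the eigenvectors for the $R$ largest eigenvalues of $\hat M_1\hat M_2^\top+\hat M_2\hat M_1^\top$. If $X$ has at most $R$ rows, $\mathrm{Sub}(X)$ is the whole space.

> **Algorithm 1.** Start with empty lists $\mathcal V,\mathcal U$ and a list $\mathcal W$ holding one arbitrary unit filter. Skip zero vectors and zero subspaces throughout.
>
> 1. *(Batches 1, 2.)* For each $g\in\mathcal G$ and $0\le i\le I$, let $\Omega=\Omega(g,\lambda_i)$. Add $\mathrm{Sub}(X_\Omega^\top)$ to $\mathcal U$. Add to $\mathcal V$ the space $V_\Omega$ and the spaces $\mathrm{Inv}_{g',\lambda_i/2}\,\mathrm{Sub}(X_\Omega)$ for all $g'\in\mathcal G$.
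> 2. *(Batches 3, 4.)* For each $V\in\mathcal V$, add $\mathrm{Sub}(Y_V)$ to $\mathcal U$.
> 3. Fix an orthonormal basis of each member of $\mathcal U$. For each basis vector $b$ and each $d\in A-A$:
>    - *(Batch 5.)* Let $\hat\alpha^d\in\mathbb R^T$ be the average of $(\tilde y\,b^\top H_{t,d}\,b^{\otimes(q-1)})_{t\in T}$, and let $\pi=\hat\alpha^d/\|\hat\alpha^d\|$.
>    - *(Batch 6.)* For each $d'\in A-A$, let $\hat u_{d'}\in\mathbb R^s$ be the average of $\tilde y\sum_t\pi_tH_{t,d'}\,b^{\otimes(q-1)}$.
>    - Add to $\mathcal W$ an $\epsilon$-net of the unit filters whose taps lie in $\mathrm{span}\{\hat u_{d'}\}$.
> 4. *(Batch 7.)* Return a least-squares fit $(\hat w,\hat v)$ over $w\in\mathcal W$ and $\|v\|\le1$.

Both nets lie in spaces of constant dimension, and Step 4 solves one convex quadratic problem for each candidate filter. The running time is therefore polynomial in $n,k,r$ and $1/\epsilon$, with an exponent depending on $m,p,q$. We count real arithmetic operations and evaluations of $\sigma$.

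### 4.2 Sample Complexity Analysis of Algorithm 1

**Theorem 4.1.** Let $\epsilon\in(0,1)$ and $n\ge3$. For every teacher, if
$$n\ge C(\log n)^C\Big(\frac{k+r}{\epsilon^2}+\frac{N_*}{\max\{\beta,\epsilon\}^2}\Big),\tag{1}$$
then Algorithm 1 satisfies $\|f_{\hat w,\hat v}-f^*\|\le C\epsilon$ with probability at least $0.9$.

The first term in (1) is the information-theoretic cost.

**Proposition 4.2.** For small enough $\epsilon$ and large enough $k+r$, the minimax number of samples needed to reach error $\epsilon$ with probability $0.9$ is $\tilde\Theta((k+r)/\epsilon^2)$.

### 4.3 Computational Lower Bound

A statistic of $n$ examples has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ examples. These functions are otherwise arbitrary. The class thus includes degree-$D$ polynomials in any transformations of the individual examples, subject to square integrability.

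**Theorem 4.3.** Suppose that $r\ge C$, $K\ge\ell_*$, $0<\beta\le c$ and $\beta^2N_*\le kr$. There is a prior on teachers with $\|v^*\|=\beta$ such that all these teachers have the same centered label distribution and the following holds.

Let $\mathbb P$ be the law of $n$ examples from one teacher drawn from the prior. Let $\mathbb Q$ be the law of $n$ independent examples with the same input and label marginals, but with labels independent of inputs. If
$$\gamma:=CD^{(q-1)/2}\,\frac{n\beta^2}{N_*}\le\frac12,$$
then every statistic $\Psi$ of degree at most $D$ satisfies
$$|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|^2\le2\gamma\,\mathrm{Var}_{\mathbb Q}(\Psi).$$

The condition $\beta^2N_*\le kr$ holds whenever $k\ge r^{q-2}$. In particular, it always holds for ReLU. The next result shows that learning is at least as hard as this testing problem.

**Proposition 4.4.** In Theorem 4.3, let $\beta\ge C\epsilon$. A learner, proper or not, that reaches error $\epsilon$ with probability $0.9$ for every teacher in the prior yields a test between $\mathbb P$ and $\mathbb Q$ with both error probabilities at most $0.15$. The test uses $C/\beta^2$ additional examples and evaluates the learned function on them.

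**Remark 4.5.** Take $\beta=C\epsilon$ and fix a small $a>0$. Suppose that an efficient learner used $r^{-a}N_*/\epsilon^2$ samples. Repeating the test $O(\log r)$ times would give an efficient test with vanishing error, at a sample size where all statistics of degree $r^{a/q}$ have vanishing advantage. In this sense the computational sample complexity is
$$\tilde\Theta\big((k+r+N_*)/\epsilon^2\big).$$
Theorem 4.3 itself is unconditional. Reading it as hardness for *all* polynomial-time algorithms relies on the low-degree heuristic for this particular problem. We do not prove that heuristic, and it is false in full generality (Mao, 2026).

**Remark 4.6.** For $p=1$ and $q=2$, the characterization covers every $k$. If $k<\ell_*$, then $N_*=r$, and Proposition 4.2 supplies the lower bound. The gap is polynomial precisely when $k$ lies polynomially inside the range
$$r^{\frac1{4(m-1)}}\ll k\ll r^{2-\frac1{4(m-1)}}.$$

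**Remark 4.7.** The filter size need not be a multiple of the stride. For $p=1$, consider a filter of size $(m-1)s+o$ with $cs\le o\le s$. Theorem 4.1 applies after padding it with zeros to size $ms$. Theorem 4.3 applies if the hidden direction in Section 5.2 is drawn from the first $o$ coordinates. An overlap by any fixed fraction of the stride therefore creates the gap.

## 5 Proof of the Main Theory

The proofs of the lemmas stated without proof are in Appendix B.

### 5.1 Proof of Theorem 4.1

The proof has three steps: (i) estimate the column spaces of low-rank moments; (ii) select a frequency scale at which some moment reveals a direction correlated with the filter; (iii) turn that direction into an accurate network.

We drop the stars from $w^*,v^*$. Let $W$ be the $R\times s$ matrix with rows $w_a^\top$, so that $\|W\|_F=1$.

For unit $u$, we have $\mathbb E[\sigma(\langle u,x\rangle)x]=\sigma_1u$ and $\mathbb E[\sigma(\langle u,x\rangle)\mathcal H(x)]=\sigma_qu^{\otimes q}$. Summing over the hidden nodes gives
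$$\mathbb E[\tilde yX_\Omega]\,b=\sigma_1\Pi_\Omega\big((Wb)*v\big),\tag{2}$$
$$\mathbb E[\tilde yH_{t,d}]=\sigma_q\sum_{a\in A}v_{t-a}\,w_{a+d}\,(w_a^{\otimes(q-1)})^\top.\tag{3}$$
Thus $\mathbb E[\tilde yX_\Omega]$ and $\mathbb E[\tilde yY_V]$ have rank at most $R$.

For every tensor $B$, we have $\mathbb E\langle B,\mathcal H\rangle^2\le q!\|B\|_F^2$. Different pairs $(t,d)$ index different blocks of $\mathcal H$. Hence each feature $X\in\{X_\Omega,X_\Omega^\top,Y_V\}$ satisfies
$$\mathbb E\langle B,X\rangle^2\le q!\,\|B\|_F^2\quad\text{for every matrix }B.\tag{4}$$

The first lemma needs no eigenvalue gap.

**Lemma 5.1.** Let $X$ be one of these features, of size $d_1\times d_2$, with $d_1\le n$ and $d_2\le n^C$. Let $M=\mathbb E[\tilde yX]$. With probability at least $0.99$, every unit vector $z\perp\mathrm{Sub}(X)$ satisfies
$$\|z^\top M\|^2\le\Lambda\sqrt{d_1(d_1+d_2)}\,/\,n.$$

The next lemma says that the degree-$q$ moment cannot cancel.

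**Lemma 5.2.** (a) For $g\in\mathbb R^A$, extended by zero, and vectors $(h_a)_{a\in A}$ in any Euclidean space,
$$\sum_{d\in A-A}\Big\|\sum_ag_{a+d}h_a\Big\|^2\ge c\|g\|^2\sum_a\|h_a\|^2.$$

(b) For every subspace $V\subseteq\mathbb R^T$ and every $b\in\mathbb R^s$,
$$\|b^\top\mathbb E[\tilde yY_V]\|\ge c\|\Pi_Vv\|\,\|Wb\|.$$

The first moment can cancel, but only on a small set of frequencies.

**Lemma 5.3.** For unit $g\in\mathbb R^A$ and $\lambda\ge\lambda_0$,
$$|\Omega(g,\lambda)|\le Ck\,\lambda^{1/(m-1)}\log^pK_0.$$

Different directions $b$ give different scalar filters $Wb$, whose zeros may differ. The following dichotomy handles all of them at once.

**Lemma 5.4.** At least one of the following holds.

(A) Some $g\in\mathcal G$ satisfies $\|\Pi_{\Omega(g,\lambda_0)}v\|\ge\tau\beta$.

(B) There are $g\in\mathcal G$ and $1\le i\le I$ such that, with $\Omega=\Omega(g,\lambda_i)$ and $\lambda=\lambda_{i-1}$,
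$$\|\Pi_{\Omega\setminus\Omega(g',\lambda)}v\|\ge\tau\beta\quad\text{for every }g'\in\mathcal G.$$

*Proof.* Let $E_i=\max_{g\in\mathcal G}\|\Pi_{\Omega(g,\lambda_i)}v\|^2$. Since $|\hat g|\le\sqrt R$, we have $E_I=\beta^2$. So either $E_0\ge\tau^2\beta^2$, which is (A), or $E_i-E_{i-1}\ge\tau^2\beta^2$ for some $i$. In the second case, choose $g$ attaining $E_i$. Removing any set $\Omega(g',\lambda_{i-1})$ removes energy at most $E_{i-1}$, which gives (B). ∎

**Lemma 5.5.** Assume (1) and $\beta\ge\epsilon$. With probability at least $0.98$, some vector $b$ tried in Step 3 satisfies $\|Wb\|^2\ge3/(4R)$.

*Proof.* Call $U\in\mathcal U$ *good* if $\|Wb\|\le1/(2\sqrt R)$ for all unit $b\perp U$. A good $U$ satisfies $\|W\Pi_U\|_F^2\ge3/4$ and has dimension at most $R$. One of its basis vectors is then as required.

Call $V\in\mathcal V$ *useful* if $\dim V\le\Lambda k/\ell$ and $\|\Pi_Vv\|\ge\tau\beta/2$. The matrix $Y_V$ has $s$ rows and at most $Cs^{q-1}\dim V$ columns. Step 2 uses fresh data, and $\tau^{-1}\le\Lambda$. For a useful $V$, Lemmas 5.1 and 5.2(b) therefore give, with probability $0.99$,
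$$\|Wb\|^2\le\frac{\Lambda N_*}{n\beta^2}\quad\text{for all unit }b\perp\mathrm{Sub}(Y_V).$$
By (1), the space $\mathrm{Sub}(Y_V)$ is good. It remains to show that Step 1 produces a good $U$ or a useful $V$.

In case (A), the space $V_{\Omega(g,\lambda_0)}$ is useful by Lemma 5.3.

In case (B), Lemma 5.3 and the inequalities $\lambda\ge\ell^{-(m-1)}$ and $\ell\le\ell_*$ give
$$\frac{\sqrt{|\Omega|s}}{\lambda^2}\le\Lambda\sqrt{kr}\,\lambda^{\frac1{2(m-1)}-2}\le\Lambda\sqrt{kr/\ell}\;\ell^{2(m-1)}\le\Lambda N_*.$$
Apply Lemma 5.1 to $X_\Omega^\top$ if $s\le|\Omega|$, and to $X_\Omega$ otherwise. By (1), with probability $0.99$ its bound on $\|z^\top M\|$ is at most
$$|\sigma_1|\lambda\tau\beta/(4\sqrt R).\tag{5}$$

Suppose first that $s\le|\Omega|$. By (B), $\|\Pi_\Omega(g'*v)\|\ge\lambda\tau\beta$ for every $g'\in\mathcal G$. Rounding a unit vector $h$ to the net changes $h*v$ by at most $\lambda\tau\beta/4$. Hence
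$$\|\Pi_\Omega(h*v)\|\ge\tfrac34\lambda\tau\beta\|h\|\quad\text{for all }h\in\mathbb R^A.$$
Take $h=Wb$ for a unit vector $b\perp\mathrm{Sub}(X_\Omega^\top)$. Then (2) and (5) give $\|Wb\|\le1/(3\sqrt R)$, so this subspace is good.

Now suppose that $s>|\Omega|$. Choose a unit $b$ with $\|Wb\|\ge R^{-1/2}$, and round $Wb/\|Wb\|$ to $g'\in\mathcal G$. By (2), (5) and the rounding bound,
$$\mathrm{dist}\big(\Pi_\Omega(g'*v),\,\mathrm{Sub}(X_\Omega)\big)\le\lambda\tau\beta/2.$$
Put $\Omega'=\Omega\setminus\Omega(g',\lambda)$ and $V=\mathrm{Inv}_{g',\lambda}\mathrm{Sub}(X_\Omega)\subseteq V_{\Omega'}$. Applying $\mathrm{Inv}_{g',\lambda}$ gives $\mathrm{dist}(\Pi_{\Omega'}v,V)\le\tau\beta/2$. By (B), it follows that $\|\Pi_Vv\|\ge\tau\beta/2$. Since $\dim V\le R$ and $k\ge\ell$, the space $V$ is useful. ∎

The remaining steps cost only the statistical rate.

**Lemma 5.6.** Suppose that $\beta\ge\epsilon$ and $n\ge C(k+r)/\epsilon^2$, and that Step 3 tries a vector $b$ with $\|Wb\|^2\ge3/(4R)$. With probability at least $0.98$, the list $\mathcal W$ contains a filter $w'$ with $\beta\|w'-w\|\le2\epsilon$.

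**Lemma 5.7.** Let $\mathcal W$ be a fixed finite set of unit filters containing some $w'$ with $\beta\|w'-w\|\le2\epsilon$. If $n\ge\Lambda(k+r+\log|\mathcal W|)/\epsilon^2$, then least squares over $\mathcal W\times\{\|v\|\le1\}$ has error at most $C\epsilon$ with probability at least $0.95$.

*Proof of Theorem 4.1.* If $\beta<\epsilon$, every unit filter satisfies $\beta\|w'-w\|\le2\epsilon$. Otherwise, Lemmas 5.5 and 5.6 place such a filter in $\mathcal W$ with probability at least $0.96$. The list has size at most $n^C$ and is independent of the last batch. Lemma 5.7 completes the proof. ∎

### 5.2 Proof of Theorem 4.3

**The prior.** Let $L=\lfloor\ell_*/4\rfloor$. Fix a nonzero smooth function $\psi_0$ that vanishes outside $(0,1)$, and put
$$\psi(u)=c_LL^{-1/2}\big[\psi_0(u/L)-\psi_0(u/L-2)\big],$$
where $c_L$ is chosen so that $\sum_{j\in\mathbb Z}\psi(j)^2=1$. For large $r$ we have $L\ge m$ and $c\le c_L\le C$. Thus
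$$|\psi^{(i)}|\le CL^{-i-1/2}\qquad(0\le i\le m).\tag{6}$$

Let $\omega\in\mathbb R^m$ be the unit vector proportional to $\big((-1)^a\binom{m-1}a\big)_{a=0}^{m-1}$. It takes a finite difference of order $m-1$. For standard Gaussian $z=(z_0,\dots,z_{4L-1})$, define
$$F(z)=\sum_j\psi(j)\sigma(\eta_j),\qquad \eta_j=\sum_{a=0}^{m-1}\omega_az_{j+a}.$$
The two bumps of $\psi$ use disjoint coordinates. So $F$ is a difference of two independent copies of one random variable, and its law is symmetric.

Along the first axis of $J$, choose $k'=K^{p-1}\lfloor K/(4L)\rfloor$ disjoint blocks of $4L$ consecutive sites. Then $k'\asymp k/\ell_*$. Set $\delta=\beta/\sqrt{k'}$.

Draw independent uniform signs $\xi_1,\dots,\xi_{k'}$ and a uniform unit vector $b\in\mathbb R^s$. The filter has taps $\omega_ab$ along the first axis and is zero elsewhere. The second layer equals $\delta\xi_i\psi$ on block $i$ and is zero outside the blocks. The teacher is therefore
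$$f(x)=\delta\sum_{i=1}^{k'}\xi_iF(z^i),\qquad z^i=(\langle b,x_t\rangle)_{t\in\text{block }i}.$$
The $z^i$ are independent, so the label density $\mu$ is centered and does not depend on $(\xi,b)$.

**Cancellation after transforming the labels.** A test may transform the labels, so it is not enough that $F$ has a small linear part. The next lemma shows that every smooth function of $F$ has an equally small linear part. Let $\mathsf P_\nu$ denote the projection onto the Hermite polynomials of total degree $\nu$.

**Lemma 5.8.** There is a constant $c_1>0$ such that every smooth $h$ with $|h^{(i)}(u)|\le e^{c_1u^2}$ for $0\le i\le m$ satisfies
$$\|h(F)\|\le C,\qquad\|\mathsf P_1h(F)\|\le CL^{-(m-1)},\qquad\|\mathsf P_\nu h(F)\|\le CL^{-1/2}\quad(2\le\nu<q).$$

Let $\varphi$ be the standard normal density. The likelihood ratio of one example is $\mathcal R_f(x,y)=\varphi(y-f(x))/\mu(y)$. For independent draws $f,f'$ from the prior, let
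$$\chi=\mathbb E_{\mathbb Q}[\mathcal R_f\mathcal R_{f'}]-1.$$

**Lemma 5.9.** Each $\mathcal R_f$ is square integrable under $\mathbb Q$. For every integer $\kappa\ge1$,
$$(\mathbb E|\chi|^\kappa)^{1/\kappa}\le C\kappa^{(q+1)/2}\beta^2/N_*.$$

*Proof of Theorem 4.3.* The likelihood ratio of the sample is
$$\mathbb E_f\prod_{i=1}^n\big(1+(\mathcal R_f(x_i,y_i)-1)\big).$$
Expand the product over subsets of the examples. Different subsets give orthogonal terms under $\mathbb Q$, and subsets of size greater than $D$ give terms orthogonal to $\Psi$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|^2\le\mathrm{Var}_{\mathbb Q}(\Psi)\sum_{\kappa=1}^D\binom n\kappa\mathbb E\chi^\kappa.$$
By Lemma 5.9 and $\binom n\kappa\le(en/\kappa)^\kappa$, the sum is at most $\sum_{\kappa\ge1}\gamma^\kappa\le2\gamma$. ∎

## 6 Conclusions and Future Work

Bounded overlap leaves the statistical sample complexity of a one-hidden-layer CNN unchanged, but adds the term $N_*$ to its low-degree sample complexity. A polynomial-time algorithm attains the resulting bound for every teacher.

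Three questions remain. Our constants and running-time exponent depend on $m$, so the results do not cover long filters with stride one. We do not know whether a gradient method attains the same threshold. Finally, a reduction from a standard hardness assumption would strengthen Theorem 4.3.

## Appendix A. Proofs of Results in Sections 3 and 4

Throughout the appendices we use standard Gaussian facts: concentration of Lipschitz functions, integration by parts, hypercontractivity and Mehler's formula. See Janson (1997) for the last three.

### A.1 Proof of Lemma 3.3

(a) Each site belongs to at most $R$ patches. By Cauchy–Schwarz,
$$|f_{w,v}(x)-f_{w,v}(x')|\le\sqrt R\,\|v\|\,\|x-x'\|_F.$$

(b) At each hidden node, the difference of the two activations is centered and has $L^2$ norm at most $\|w-w'\|$. The differences at $j$ and $j'$ are independent unless $j-j'\in A-A$. Expanding the square gives the bound.

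(c) Let $V=\mathrm{span}(v)$ and $M=\mathbb E[f_{w,v}Y_V]$. Apply Lemma 5.2(b) with a unit vector $b$ such that $\|Wb\|\ge R^{-1/2}$. This gives $\|M\|_F\ge c\|v\|$. By (4),
$$\|M\|_F^2=\mathrm{Cov}(f_{w,v},\langle M,Y_V\rangle)\le\sqrt{q!\,\mathrm{Var}(f_{w,v})}\;\|M\|_F.\qquad∎$$

### A.2 Proof of Proposition 4.2

For the upper bound, apply Lemma 5.7 to an $\epsilon$-net of the unit sphere in $\mathbb R^r$, which has size at most $(3/\epsilon)^r$, and rescale $\epsilon$.

For the lower bound, let $\rho=C\epsilon$. If $k\ge r$, fix $w$ and choose $e^{ck}$ second layers that have norm $\rho$, sum zero and pairwise distances at least $\rho/2$. The corresponding teachers are centered. By Lemma 3.3(a) and (c), their pairwise distances lie in $[c\rho,C\rho]$.

If $r>k$, let $v$ be a coordinate vector. Take $w=(\sqrt{1-\rho^2},\rho u)$, where $u$ ranges over $e^{cr}$ unit vectors with pairwise distances at least $1/2$. Projecting onto linear functions gives $\|f_{w,v}-f_{w',v}\|\ge|\sigma_1|\|w-w'\|$. So the pairwise distances again lie in $[c\rho,C\rho]$.

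The Kullback–Leibler divergence between the samples of two teachers $f,f'$ is $n\|f-f'\|^2/2$. Fano's inequality gives $n\ge c(k+r)/\epsilon^2$. ∎

### A.3 Proof of Proposition 4.4

Run the learner to obtain $\hat f$. On $n'=\lceil C/\beta^2\rceil$ new examples, compute
$$Z=\sum_iy_i\hat f(x_i)\Big/\Big(\sum_i\hat f(x_i)^2\Big)^{1/2},$$
with $Z=0$ if the denominator vanishes.

Under $\mathbb Q$, we have $\mathbb EZ^2\le\mathbb Ey^2\le2$. Hence $Z\le15$ with probability at least $0.99$.

Under $\mathbb P$, fix the teacher. If $\|\hat f\|_{n'}\ne0$, then
$$Z\ge\sqrt{n'}\big(\|f^*\|_{n'}-2\|\hat f-f^*\|_{n'}\big)+Z_0,$$
where $Z_0$ is conditionally standard normal. By Lemma 3.3 and Chebyshev's inequality, $\|f^*\|_{n'}\ge c\beta$ with probability $0.99$. By the learning guarantee and Markov's inequality, $\|\hat f-f^*\|_{n'}\le10\epsilon$ with probability $0.89$. For large enough constants, $Z>15$ with probability at least $0.85$. ∎

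## Appendix B. Proofs of Lemmas in Section 5

### B.1 Proof of Lemma 5.1

We use Theorem I of Tropp (2016). For independent centered random matrices $Z_i$ of size $d\times d'$, it implies
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le C\log^2(d+d')\Big(\Big\|\sum_i\mathbb EZ_iZ_i^\top\Big\|+\Big\|\sum_i\mathbb EZ_i^\top Z_i\Big\|+\mathbb E\max_i\|Z_i\|^2\Big).$$

The label $\tilde y$ has bounded sub-Gaussian norm, and the entries of $X$ are Gaussian polynomials of degree at most $q$. By (4), hypercontractivity and Hölder's inequality, for $\kappa\ge2$,
$$\big(\mathbb E|\tilde y\langle B,X\rangle|^\kappa\big)^{1/\kappa}\le C\kappa^{(q+1)/2}\|B\|_F.\tag{7}$$

Now fix a matrix $B$ with $d_2$ rows and at most $n^C$ columns, and let $Z=\tilde yXB$. Applying (7) with $\kappa=2$ to rank-one matrices gives
$$\|\mathbb EZZ^\top\|\le C\|B\|_F^2,\qquad\|\mathbb EZ^\top Z\|\le Cd_1\|B\|^2.$$
Applying (7) entrywise with $\kappa\asymp\log n$, and then Minkowski's inequality, gives $\mathbb E\max_{i\le n}\|Z_i\|_F^2\le\Lambda d_1\|B\|_F^2$ for independent copies $Z_i$. Centering changes these bounds only by constants.

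Write $E_j=\hat M_j-M$. Since $d_1\le n$, Tropp's inequality yields
$$\mathbb E\|E_jB\|^2\le\Lambda\big(d_1\|B\|^2+\|B\|_F^2\big)/n.\tag{8}$$
Taking $B$ to be the identity gives $\mathbb E\|E_2\|^2\le\Lambda(d_1+d_2)/n$. Also, $\mathbb E\|E_2\|_F^2\le Cd_1d_2/n$ by (7). Conditioning on $E_2$ and taking $B=E_2^\top$ in (8), we obtain
$$\mathbb E\|E_1E_2^\top\|^2\le\Lambda d_1(d_1+d_2)/n^2.$$

Let $Q$ project onto the row space of $M$, which has dimension at most $R$. By (8), $\mathbb E\|E_jQ\|^2\le\Lambda d_1/n$. Markov's inequality now shows that, with probability $0.99$,
$$\Xi:=\|E_1Q\|^2+\|E_2Q\|^2+\|E_1E_2^\top\|\le\Lambda\sqrt{d_1(d_1+d_2)}/n.$$

Let $\hat G$ be the symmetric part of $\hat M_1\hat M_2^\top$. Since $M^\top z=QM^\top z$, every unit $z$ satisfies
$$\big|z^\top\hat Gz-\|M^\top z\|^2\big|\le\|M^\top z\|(\|E_1Q\|+\|E_2Q\|)+\|E_1E_2^\top\|\le\tfrac12\|M^\top z\|^2+\Xi.$$
The kernel of $M^\top$ has codimension at most $R$. By the Courant–Fischer theorem, the $(R+1)$-st largest eigenvalue of $\hat G$ is therefore at most $\Xi$. For unit $z\perp\mathrm{Sub}(X)$, we conclude that $\frac12\|M^\top z\|^2-\Xi\le\Xi$. ∎

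### B.2 Proof of Lemma 5.2

(a) This is a form of the classical bound for the norm of a product of polynomials. Suppose first that the $h_a$ are scalars. The sums $\sum_ag_{a+d}h_a$ are the coefficients of the Laurent polynomial $(\sum_ag_az^a)(\sum_ah_az^{-a})$. This product is nonzero whenever both factors are nonzero. Compactness of the two unit spheres in $\mathbb R^A$ gives the constant $c$. For vectors $h_a$, sum the scalar inequality over coordinates.

(b) Put $h_a=(\Pi_{V^+}S_av)\otimes w_a^{\otimes(q-1)}$. By (3),
$$\|b^\top\mathbb E[\tilde yY_V]\|^2=\sigma_q^2\sum_d\Big\|\sum_a(Wb)_{a+d}\,h_a\Big\|^2.$$
Since $S_aV\subseteq V^+$, we have $\|\Pi_{V^+}S_av\|\ge\|\Pi_Vv\|$. Some tap has norm at least $R^{-1/2}$, so $\sum_a\|h_a\|^2\ge c\|\Pi_Vv\|^2$. Part (a) finishes the proof. ∎

### B.3 Proof of Lemma 5.3

Put $\nu=m-1$. Let $P\ne0$ be a complex polynomial in $p$ variables, of degree at most $\nu$ in each, and let $\|P\|$ be the norm of its coefficients. Consider the grid of $p$-tuples of $K_0$-th roots of unity. We claim that there is an exceptional set $\mathcal E$, containing at most a fraction $p\nu/K_0$ of the grid, such that
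$$K_0^{-p}\sum_{z\notin\mathcal E}|P(z)|^{-1/\nu}\le(C\log K_0)^p\,\|P\|^{-1/\nu}.\tag{9}$$

Let $p=1$. Reflect into the unit disc the roots that lie outside it, and add roots at zero if the degree is less than $\nu$. On the unit circle we then have
$$|P(z)|=M_0\prod_{i=1}^\nu|z-\alpha_i|,\qquad|\alpha_i|\le1.$$
Parseval's identity gives $M_0\ge2^{-\nu}\|P\|$. Let $z_i$ be a grid point nearest to $\alpha_i$, and put $\mathcal E=\{z_1,\dots,z_\nu\}$. Every grid point satisfies $|z-z_i|\le2|z-\alpha_i|$. By the AM–GM inequality, for $z\notin\mathcal E$,
$$|P(z)|^{-1/\nu}\le C\|P\|^{-1/\nu}\sum_i|z-z_i|^{-1}.$$
Since $\sum_{z\ne z_i}|z-z_i|^{-1}\le CK_0\log K_0$, this proves (9).

For $p>1$, write $P=\sum_iP_i(z_1,\dots,z_{p-1})z_p^i$, and choose $i$ with $\|P_i\|\ge\|P\|/\sqrt m$. Apply the induction hypothesis to $P_i$. At each point outside its exceptional set, the resulting polynomial in $z_p$ has coefficient norm at least $|P_i|>0$. Applying the case $p=1$ and summing proves (9).

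Finally, take $P=\sum_ag_az^a$. By Markov's inequality,
$$|\Omega(g,\lambda)|/K_0^p\le p\nu/K_0+\lambda^{1/\nu}(C\log K_0)^p.$$
The lemma follows because $K_0^p\le Ck$ and $1/K_0\le1/\ell\le\lambda^{1/\nu}$. ∎

### B.4 Proof of Lemma 5.6

Condition on the first four batches. Let $g=Wb$, so that $c\le\|g\|\le1$. By (3), the mean of $\hat\alpha^d$ is
$$\alpha^d=\sigma_q\sum_ag_{a+d}\,g_a^{q-1}S_av.$$
Lemma 5.2(a), with $h_a=g_a^{q-1}S_av$, shows that $\|\alpha^d\|\ge c\beta$ for some $d$. Fix this $d$.

Each coordinate of $\hat\alpha^d$ has variance at most $C/n$, as in (7). Since $n\ge Ck/\beta^2$, we have $\|\hat\alpha^d-\alpha^d\|\le\|\alpha^d\|/4$ with probability $0.99$. On this event, $\langle\pi,\alpha^d\rangle\ge\|\alpha^d\|/2$.

Now define the scalars $h_a=\langle\pi,S_av\rangle g_a^{q-1}$. Since $\langle\pi,\alpha^d\rangle=\sigma_q\sum_ag_{a+d}h_a$, we have $\|h\|\ge c\beta$. Given $\pi$, the mean of $\hat u_{d'}$ is
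$$u_{d'}=\sigma_q\sum_ah_aw_{a+d'}.$$
Each coordinate again has variance at most $C/n$. Thus $\sum_{d'}\|\hat u_{d'}-u_{d'}\|^2\le Cs/n$ with probability $0.99$.

Let $\hat U=\mathrm{span}\{\hat u_{d'}\}$. For a unit vector $z\perp\hat U$, Lemma 5.2(a) gives
$$c\beta^2\|Wz\|^2\le\sum_{d'}\langle z,u_{d'}\rangle^2=\sum_{d'}\langle z,u_{d'}-\hat u_{d'}\rangle^2\le Cs/n.$$
Hence $\|W-W\Pi_{\hat U}\|_F\le\epsilon/(2\beta)\le1/2$. After normalization, $W\Pi_{\hat U}$ is a unit filter within distance $\epsilon/\beta$ of $w$. Rounding it to the net adds at most $\epsilon\le\epsilon/\beta$. ∎

### B.5 Proof of Lemma 5.7

For a candidate network $f$, write $\Delta=f-f^*$. Let $\hat\Delta$ correspond to the least-squares fit, and let $\Delta'=f_{w',v^*}-f^*$.

*Empirical error.* Given the inputs, the vectors $(\Delta(x_i))_i$ lie in a union of $|\mathcal W|$ subspaces of dimension at most $k+1$. With probability $0.99$, the projection of the noise onto each of these subspaces has squared norm at most $C(k+\log|\mathcal W|)\le n\epsilon^2$. On this event, optimality of the fit gives
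$$\|\hat\Delta\|_n^2-2\epsilon\|\hat\Delta\|_n\le\|\Delta'\|_n^2+2\epsilon\|\Delta'\|_n.$$
By Lemma 3.3(b) and Markov's inequality, $\|\Delta'\|_n\le C\epsilon$ with probability $0.99$. Hence $\|\hat\Delta\|_n\le C\epsilon$.

*Population error.* Fix $\Delta$ with $\|\Delta\|\ge\epsilon$. Its centered version has bounded sub-Gaussian norm. Truncating that version at $C\sqrt{\log n}$ and using $\epsilon^2\ge1/n$ gives
$$\mathbb E\Delta^4\le C\big(\|\Delta\|^4+\|\Delta\|^2\log n\big).$$
The lower-tail inequality for sums of nonnegative variables then yields
$$\Pr\big(\|\Delta\|_n^2\le\tfrac12\|\Delta\|^2\big)\le\exp\Big(-\frac{n\|\Delta\|^4}{8\,\mathbb E\Delta^4}\Big)\le e^{-cn\epsilon^2/\log n}.$$

Take a union bound over $\mathcal W$ and an $n^{-2}$-net of the unit ball of $\mathbb R^k$. With probability $0.99$, all these networks satisfy $\|\Delta\|\le\max\{\epsilon,2\|\Delta\|_n\}$.

Rounding the second layer to the net changes a network at $x$ by at most $Cn^{-2}(\sqrt k+\|x\|_F)$. We have $\mathbb E\|x\|_F^2\le Ckr\le Cn^2$. So with probability $0.99$, rounding changes both the population norm and the empirical norm by at most $C/n$, uniformly over all candidates. It follows that $\|\hat\Delta\|\le C\epsilon$. ∎

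### B.6 Proof of Lemma 5.8

Extend $z$ to an i.i.d. sequence indexed by $\mathbb Z$. For real $u$, define
$$F_u=\sum_j\psi(j+u)\big(\sigma(\eta_j)-\sigma_0\big).$$
Since $\sum_j\psi(j)=0$, we have $F_0=F$. Differentiation in $u$ acts only on the coefficients. By (6) and Lemma 3.3(a), the variable $\partial_u^iF_u$ has sub-Gaussian norm at most $CL^{-i}$ for $0\le i\le m$.

Choose $c_1$ so small that $\mathbb Ee^{2c_1F_u^2}\le C$ for all $u$. Then $\|h^{(i)}(F_u)\|\le C$ for $0\le i\le m$, which includes the first claim.

*Degree one.* Let $\Gamma(u)=\mathbb E[h'(F_u)\sigma'(\eta_0)]$. The factor $\sigma'(\eta_0)$ is bounded and does not depend on $u$. The chain rule and Hölder's inequality therefore give
$$|\Gamma^{(i)}|\le CL^{-i}\qquad(0\le i\le m-1).$$
The sequence $(\eta_j)$ is stationary, so $\mathbb E[h'(F)\sigma'(\eta_j)]=\Gamma(j)$ for every integer $j$. Gaussian integration by parts gives
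$$\mathbb E[h(F)z_t]=\sum_a\omega_a\,(\psi\Gamma)(t-a).$$
Up to a constant factor, the right side is a finite difference of $\psi\Gamma$ of order $m-1$. Its absolute value is thus at most
$$C\sup|(\psi\Gamma)^{(m-1)}|\le CL^{-(m-1)-1/2}.$$
Summing the squares over the $4L$ coordinates proves the second claim.

*Degrees $2\le\nu<q$.* Let $P$ be a unit-norm polynomial in the range of $\mathsf P_\nu$. Integration by parts gives
$$\nu\,\mathbb E[h(F)P]=\mathbb E[h'(F)\langle\nabla F,\nabla P\rangle],\qquad\mathbb E\|\nabla P\|^2=\nu.$$
It suffices to show that $\mathbb E\langle\nabla F,\nabla P\rangle^2\le C/L$.

Write $\partial_tF=\mathbb E\partial_tF+Z_t$. By (6), the vector $\mathbb E\nabla F=\sigma_1\,\omega*\psi$ has norm at most $CL^{-(m-1)}$. Its contribution is therefore small enough. The remaining part is
$$Z_t=\sum_a\omega_a\psi(t-a)\big(\sigma'(\eta_{t-a})-\sigma_1\big).$$
It is bounded by $CL^{-1/2}$ and depends only on coordinates within distance $m-1$ of $t$. It has no Hermite component of degree below $q-1$, because $\mathbb E[\sigma'(\eta_0)\mathrm{He}_i(\eta_0)]=\sigma_{i+1}$.

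If $|t-t'|\ge2m-1$, then $Z_t$ and $Z_{t'}$ depend on disjoint coordinates. Their product has no component of degree below $2(q-1)$. It is thus orthogonal to $\partial_tP\,\partial_{t'}P$, which has degree at most $2(q-2)$. Only nearby pairs remain, so
$$\mathbb E\Big(\sum_tZ_t\partial_tP\Big)^2\le\frac CL\,\mathbb E\|\nabla P\|^2\le\frac CL.\qquad∎$$

### B.7 Proof of Lemma 5.9

*Integrability.* By Jensen's inequality,
$$\mu(y)=\varphi(y)\,\mathbb Ee^{yf-f^2/2}\ge c\varphi(y).$$
For $0\le j\le m$ we have $|\varphi^{(j)}(u)|\le Ce^{-0.45u^2}$. Together with $(y-u)^2\ge\frac23y^2-2u^2$, this gives
$$|\varphi^{(j)}(y-S-u)|\le C\,G(y,S)\,e^{2u^2},\qquad G(y,S):=e^{-0.3y^2+2S^2}.\tag{10}$$
If $S,S'$ have sub-Gaussian norm at most $C\beta$ and $\beta$ is small enough, then
$$\int\frac{\mathbb E[G(y,S)G(y,S')]}{\mu(y)}\,dy\le C.\tag{11}$$
Taking $S=S'=f(x)$ shows that $\mathcal R_f$ is square integrable.

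*Replacing one block at a time.* Fix the parameters $(\xi,b)$ and $(\xi',b')$ of $f$ and $f'$, and let $\rho=\langle b,b'\rangle$. Then
$$\chi+1=\int\frac{\mathbb E_x[\varphi(y-f)\varphi(y-f')]}{\mu(y)}\,dy.$$
In each block, the vectors $z^i$ and $z'^i$ seen by the two teachers are standard Gaussian with coordinatewise correlation $\rho$.

Let $\mathcal I_i$ be the same integral with correlation $\rho$ in blocks $1,\dots,i$ and correlation zero in the other blocks. Then $\mathcal I_0=1$ and $\mathcal I_{k'}=\chi+1$.

The integrals $\mathcal I_i$ and $\mathcal I_{i-1}$ differ only in block $i$. Let $S,S'$ be the contributions of all other blocks to the two networks. Their sub-Gaussian norms are at most $C\beta$. Write $z,z'$ for the correlated pair in block $i$. Then
$$\mathcal I_i-\mathcal I_{i-1}=\int\frac{\mathbb E_{S,S'}\,\mathrm{Cov}_{z,z'}\big(\varphi(y-S-\delta\xi_iF(z)),\ \varphi(y-S'-\delta\xi_i'F(z'))\big)}{\mu(y)}\,dy.$$

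*One block.* Define $h$ by
$$\varphi(y-S-\delta\xi_iu)=\varphi(y-S)-\delta\xi_i\varphi'(y-S)\,u+\delta^2h(u).$$
By Taylor's theorem and (10), the derivatives of $h$ of orders $0,\dots,m$ are bounded by
$$CG(y,S)(1+u^2)e^{2\delta^2u^2}\le CG(y,S)e^{c_1u^2}.$$
After scaling, Lemma 5.8 therefore applies to $h$. It also applies to the identity function. We expand the second factor in the same way.

Mehler's formula states that
$$\mathrm{Cov}\big(F_1(z),F_2(z')\big)=\sum_{\nu\ge1}\rho^\nu\langle\mathsf P_\nu F_1,\mathsf P_\nu F_2\rangle.$$
Put $\Phi=L^{-2(m-1)}|\rho|+|\rho|^q$, and abbreviate $G=G(y,S)$ and $G'=G(y,S')$. Since $\mathsf P_\nu F=0$ for $2\le\nu<q$, Lemma 5.8 gives the following bounds.

- The covariance $V_\rho=\mathrm{Cov}(F(z),F(z'))$ satisfies $|V_\rho|\le C\Phi$.
- A linear term paired with a remainder contributes at most $CGG'\delta^3\Phi$.
- The two remainders contribute at most $CGG'\delta^4(\Phi+\rho^2/L)$.

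Integrating with (11), we obtain
$$\mathcal I_i-\mathcal I_{i-1}=\delta^2V_\rho\,a_i\xi_i\xi_i'+O\big(\delta^3\Phi+\delta^4\rho^2/L\big),$$
where
$$a_i=\int\frac{\mathbb E[\varphi'(y-S)\varphi'(y-S')]}{\mu(y)}\,dy,\qquad|a_i|\le C.$$

*Summing the blocks.* In each block after $i$, the two contributions are independent and symmetric, so their joint law does not depend on the signs. Hence $a_i$ depends only on $\rho$ and $(\xi_j,\xi_j')_{j<i}$. Given $\rho$, the sum $\sum_ia_i\xi_i\xi_i'$ is therefore a martingale with bounded increments. By Azuma's inequality, its $L^\kappa$ norm is at most $C\sqrt{\kappa k'}$.

Using $\delta^2=\beta^2/k'$ and $k'L\asymp k$, we conclude that
$$\big(\mathbb E[|\chi|^\kappa\mid\rho]\big)^{1/\kappa}\le C\sqrt\kappa\,\frac{\beta^2\Phi}{\sqrt{k'}}+C\frac{\beta^4\rho^2}k.$$

For independent uniform directions, $(\mathbb E|\rho|^j)^{1/j}\le C\sqrt{j/r}$ for all $j\ge1$. Also, $L^{-2(m-1)}\le Cr^{-(q-1)/2}$. Hence $\Phi$ has $L^\kappa$ norm at most $C(\kappa/r)^{q/2}$. Since $\sqrt{k'}\,r^{q/2}\asymp N_*$,
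$$(\mathbb E|\chi|^\kappa)^{1/\kappa}\le C\kappa^{(q+1)/2}\frac{\beta^2}{N_*}+C\kappa\frac{\beta^4}{kr}.$$
The hypothesis $\beta^2N_*\le kr$ lets the first term absorb the second. ∎
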